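# A SHORT PROOF OF THE $n^{-1/2}$ RATE FOR DISTRIBUTIONAL MONTE–CARLO TREE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CATSO and PATSO are Monte–Carlo Tree Search (MCTS) algorithms that select actions by a Dirichlet Thompson draw plus a polynomial bonus. Their main guarantee is an expected root error of $O(n^{-1/2})$ after $n$ simulations. We give one short proof for both algorithms, whose only imported results are the Azuma–Hoeffding inequality and the convergence of Pólya's urn. It covers every bonus constant, tied optimal actions, every particle cap, and every backup from the mean to the maximum inclusive. It also bounds all moments of the error. For CATSO we take the binning of returns to be mean-preserving. Some such condition is necessary: under nearest-atom rounding the stated guarantee is false, and we prove a corrected bound.

## 1 INTRODUCTION

MCTS estimates the value of a state by running a bandit algorithm at each node of a search tree. Its analysis is delicate because the returns seen at a node come from descendants that are still learning. The paper *Distributional Monte–Carlo Tree Search with Thompson Sampling in Stochastic Environments*, cited here as [DMCTS], adds random Thompson draws to this picture. Its main result (Theorems 3 and 4 there) is that its two algorithms satisfy
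$$\mathbb E\big|\widehat V_n(s_0)-\widetilde V(s_0)\big|\le C'n^{-1/2},$$
where $\widetilde V$ is the optimal value of the depth-$H$ problem. We give a simpler proof of this result.

### 1.1 OUR APPROACH AND CONTRIBUTIONS

Suppose an action has been tried $m$ times in $t$ visits. Its estimation error and its Thompson noise both have order $m^{-1/2}$, while its bonus is $Ct^{1/4}m^{-1/2}$. So, outside a negligible event, all the noise is below half the bonus. One deterministic inequality then fixes every visit count up to a constant factor, and the counts give the error.

**Core contributions.** (1) A three-step bandit argument shared by both algorithms and all backups (Sec. 4.1). (2) A tree induction with the same hypothesis at every depth (Sec. 4.2). (3) A counterexample and a corrected bound for nearest-atom rounding (Sec. 4.3). The complete proof of the main theorem is in Appendices A and B.

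**What is new.** The closest analysis is that of Trinh et al. (2026), who study risk-sensitive versions of CATSO and PATSO that include the mean backup as a special case. They use the Dirichlet tail machinery of Riou & Honda (2020), pull bounds in terms of $\mathcal K_{\inf}$, a Wasserstein lifting lemma, and a separate induction for each algorithm. Their theorem assumes unique optimal actions. For search without Thompson draws, Shah et al. (2022), Dam et al. (2024) and Tran et al. (2026) propagate tail bounds along a depth-dependent schedule of exponents, and treat only the mean or finite powers. Three choices let us do without this machinery:

- We treat the Thompson draw as noise. This removes information numbers, Wasserstein distances, and the distinction between the algorithms.
- We induct on all moments at once. This removes the schedule of exponents.
- We bound visit counts from both sides. This removes the analysis of the power mean and any need for a unique optimal action.

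**What is borrowed.** The bandit-to-tree induction is due to Shah et al. (2022), as is the idea that a polynomial bonus turns high-order tail bounds at one level into lower-order ones above it. Our all-moments hypothesis repackages that idea. Tran et al. (2026) also use a maximal bound for Q-estimates and, for a state-merging variant, random thresholds with moments of every order. Our upper bound on counts is the usual UCB argument (Auer et al., 2002). Applying Azuma's inequality to posterior means, as in Lemma 1, is an idea from Elder (2016).

## 2 SETTING AND BACKGROUND

Consider an MDP with finitely many states, $A$ actions, rewards in $[0,R_{\max}]$ and discount $\gamma\in(0,1]$. Each simulation starts at $s_0$ and runs to depth $H$. A *node* $s$ is a path from the root, and an *edge* is a pair $(s,a)$. The target values are $\widetilde V=V_0$ at depth $H$ and, above it,
$$\widetilde Q(s,a)=\mathbb E\big[r+\gamma\widetilde V(s')\big],\qquad \widetilde V(s)=\max_a\widetilde Q(s,a),$$
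where $(r,s')$ is the random reward and child produced by $(s,a)$.

**MCTS planning framework.** Let $\widehat V_n(s)$ be the estimate at $s$ after $n$ visits *to $s$*. At depth $H$ it is the average of $n$ i.i.d. playouts with values in $[0,B_0]$ and mean $V_0(s)$. Exact evaluation of $V_0$ is a special case.

A visit to an internal node $s$ chooses an action $a$, samples $(r,s')$, and visits $s'$. It then records the return $Y=r+\gamma\widehat V(s')$ on the edge $(s,a)$, using the updated estimate at $s'$, and recomputes $\widehat V(s)$.

**Local clocks.** We draw all randomness in advance: an i.i.d. sequence $(r_i,s_i')_{i\ge1}$ for each edge, and fresh seeds for each visit to each node, all independent. The state of a node or edge after $n$ uses depends only on the randomness at and below it. It is therefore defined for every $n$, whether or not its parent ever uses it that often.

## 3 THOMPSON SAMPLING WITH OPTIMISM IN TREE SEARCH

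The algorithms of [DMCTS] combine Dirichlet Thompson sampling (Riou & Honda, 2020), a polynomial bonus (Shah et al., 2022), and the power-mean backup (Dam et al., 2019).

After receiving returns $Y_1,\dots,Y_m$, an edge stores points $z_i$ with weights $\alpha_i\ge0$. Its total weight is $w=\sum_i\alpha_i$, and its estimate is $\widehat Q_m=\sum_i\alpha_iz_i/w$.

### 3.1 CATSO: CATEGORICAL EDGES

The points are $N\ge2$ equally spaced atoms on $[0,Q_{\max}]$, with a fixed prior of total weight $w_0\ge0$. The endpoint $Q_{\max}$ starts at $0.001$ and is raised to any return that exceeds it.

The text of [DMCTS] available to us does not say how a return is assigned to atoms. We use the standard categorical projection (Bellemare et al., 2017): mass at $y=\lambda z_i+(1-\lambda)z_{i+1}$, with $\lambda\in[0,1]$, goes to $z_i$ and $z_{i+1}$ in proportions $\lambda$ and $1-\lambda$. Each return has mass one, and old weights move by the same rule when the grid changes. Section 4.3 treats nearest-atom rounding.

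### 3.2 PATSO: PARTICLE EDGES

Here $w_0=0$, and each return adds weight one at its own value. Under a cap of $K\ge2$ particles, room is made by replacing two neighbors with their weighted average, which carries their combined weight.

In both algorithms, recording $Y$ adds $1$ to $w$ and adds $Y$ to $\sum_i\alpha_iz_i$. By induction on depth, all points, returns, estimates and targets lie in $[0,B]$, where $B=\max(B_0,0.001)+HR_{\max}$. Hence
$$w\ge m,\qquad \Big|m\widehat Q_m-\sum_{i\le m}Y_i\Big|\le w_0B. \tag{1}$$
Indeed, the difference equals the prior's first moment minus $w_0\widehat Q_m$, and both lie in $[0,w_0B]$. We use nothing else about either representation.

**Action selection.** At a given node, *time $t$* is the moment after $t$ visits, and $T_a(t)$ counts those that chose $a$. Each action is first tried once. At time $t\ge A$, each action draws a fresh $L\sim\mathrm{Dir}(\alpha)$ from its edge's weights, ignoring points of weight zero. The node chooses an action maximizing $\phi_a(t)+b_a(t)$, where
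$$\phi_a(t)=\sum_iL_iz_i,\qquad b_a(t)=C\,t^{1/4}\,T_a(t)^{-1/2},\qquad C>0 .$$
Ties are broken in a fixed order or at random.

### 3.3 VALUE BACKUP AT V–NODES

Write $\widehat Q_{a,m}$ for the estimate of action $a$ after $m$ uses. The node's estimate is
$$\widehat V_n=\Big(\sum_a\frac{T_a(n)}n\,\widehat Q_{a,T_a(n)}^{\,p}\Big)^{1/p},\qquad 1\le p\le\infty,$$
where untried actions are omitted and $p=\infty$ means the maximum. We use only the power-mean inequality
$$\sum_a\frac{T_a(n)}n\,\widehat Q_{a,T_a(n)}\ \le\ \widehat V_n\ \le\ \max_a\widehat Q_{a,T_a(n)}. \tag{2}$$

## 4 THEORETICAL ANALYSIS

We first pass from accurate edges to an accurate node, and then from accurate children to an accurate edge.

### 4.1 NON-STATIONARY BANDIT SETTING

**Definition 1.** *For random variables $X_n$ and numbers $x_n>0$, write $X_n=O_*(x_n)$ if $\sup_n\|X_n\|_q/x_n<\infty$ for every $q\in[1,\infty)$, where $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.*

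Fix one internal node and numbers $\mu_a\in[0,B]$. Put $\mu_\star=\max_a\mu_a$ and $\Delta_a=\mu_\star-\mu_a$. For real $x\ge1$, let
$$M_a(x)=\max_{1\le m\le x}\ m\,\big|\widehat Q_{a,m}-\mu_a\big| .$$

**Assumption 1** (Accurate edges). *For every action $a$, $M_a(n)=O_*(n^{1/2})$.*

**Justification in MCTS.** Appendix B proves Assumption 1 at every internal node, with $\mu_a=\widetilde Q(s,a)$. It is not a hypothesis of the main theorem.

**Theorem 1** (CATSO and PATSO in non-stationary bandits). *Under Assumption 1, $\widehat V_n-\mu_\star=O_*(n^{-1/2})$.*

The proof is in Appendix A. It shows that, outside a negligible event, every optimal action is chosen $\Theta(n)$ times and every other action $\Theta(\sqrt n)$ times.

### 4.2 FROM BANDITS TO MCTS

**Theorem 2** (Convergence of CATSO and PATSO). *Run either algorithm of Section 3 with any $C>0$ and any $p\in[1,\infty]$. Then $\widehat V_n(s)-\widetilde V(s)=O_*(n^{-1/2})$ at every node $s$. In particular, there is a constant $C'$, depending on the problem and the algorithm's parameters, such that*
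$$\mathbb E\big|\widehat V_n(s_0)-\widetilde V(s_0)\big|\le C'n^{-1/2}\qquad\text{for all }n\ge1 .$$

The proof is in Appendix B. The accumulated error on an edge is an i.i.d. sum plus the errors its children have reported, and both have order $\sqrt n$.

**Remark 1.** *Since only (2) is used, $p$ may vary between nodes. This covers the root estimate $\max_a\widehat Q(s_0,a)$ of Section 2 of [DMCTS]. Since merging preserves (1), the particle cap costs no additive $O(1/K)$ term.*

### 4.3 ROUNDING TO THE NEAREST ATOM

CATSO can also be implemented by placing each return on its nearest atom. Trinh et al. (2026) do so, and note a discretization bias. That bias rules out the bound stated in [DMCTS] for this variant.

**Proposition 1.** *Modify Section 3.1 so that each new return goes wholly to its nearest atom.*

*(a) For every $N\ge2$, there is a problem with $H=1$ on which the expected root error does not tend to zero.*

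*(b) On every problem, $\mathbb E|\widehat V_n(s_0)-\widetilde V(s_0)|\le C'n^{-1/2}+4^HB/(N-1)$ for some constant $C'$.*

The proof is in Appendix C. Theorem 2 does not depend on it.

## 5 DISCUSSION

**Thompson sampling vs. optimism.** The bonus supplies all the exploration that the proof needs. The Thompson draw only has to stay close to the stored mean, so the same proof applies when $\phi_a(t)=\widehat Q_{a,T_a(t)}$. This is Stochastic-Power-UCT (Dam et al., 2024) with the bonus above.

**The constant.** Like Theorems 3 and 4 of [DMCTS], Theorem 2 leaves $C'$ unspecified. A remark there asserts polynomial dependence on $H$ and the sizes of the state and action spaces. That cannot hold when distinct paths are distinct nodes.

To see this, take two actions, $\gamma=1$ and $V_0=0$, and pay reward $1$ only on completing one secret sequence of $H$ actions. This needs $H+2$ states. Until PATSO plays that sequence, it behaves as on the zero-reward problem and reports $0$. In $n=2^{H-1}$ simulations it plays at most half of all sequences, so some secret is missed with probability at least $1/2$. Hence $C'\ge2^{(H-3)/2}$.

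## 6 CONCLUSION

The $n^{-1/2}$ rate of CATSO and PATSO follows from three properties: edges preserve means, the bonus dominates the noise, and the backup lies between the mean and the maximum. Our scope is this main theorem. We do not address the robust-planning result of [DMCTS]. We neither use nor reprove its bandit theorems, whose hypotheses and conclusions are both weaker than those of our Theorem 1.

## REPRODUCIBILITY

Appendices A–C contain all remaining proofs. The appendix of [DMCTS] was not available to us, and our comparisons with other proofs rest mainly on their authors' descriptions of them.

## A PROOF OF THEOREM 1

We use two classical facts.

**Maximal Azuma–Hoeffding inequality** (Hoeffding, 1963; Azuma, 1967). Let $(Z_j)$ be a martingale with $|Z_j-Z_{j-1}|\le d_j$, for constants with $\sum_jd_j^2\le\sigma^2$. Then $\mathbb P(\sup_j|Z_j-Z_0|>x)\le2e^{-x^2/(2\sigma^2)}$ for all $x>0$. Integrating gives, with $c_q$ depending only on $q$,
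$$\big\|\sup_j|Z_j-Z_0|\big\|_q\le c_q\,\sigma. \tag{3}$$

**Pólya's urn** (Blackwell & MacQueen, 1973). Start with finitely many positive weights $\alpha_i$. Repeatedly pick an index with probability proportional to its current weight, and add $1$ to that weight. The normalized weights converge almost surely to a vector with law $\mathrm{Dir}(\alpha)$.

**Lemma 1** (Thompson noise). *Fix points $z_i\in[0,B]$ and weights $\alpha_i$ with total $w>0$ and weighted mean $\widehat Q$. If $L\sim\mathrm{Dir}(\alpha)$, then $\|\sum_iL_iz_i-\widehat Q\|_q\le c_qB/\sqrt w$.*

*Proof.* Let $Z_j$ be the weighted mean of the points after $j$ steps of the urn. Then $Z_0=\widehat Q$, and $\lim_jZ_j$ has the law of $\sum_iL_iz_i$. If step $j$ picks the point $z$, then $Z_j-Z_{j-1}=(z-Z_{j-1})/(w+j)$. This increment has conditional mean zero and size at most $B/(w+j)$. Apply (3), using $\sum_{j\ge1}(w+j)^{-2}\le1/w$. ∎

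*Proof of Theorem 1.* The error is at most $B$, so we may assume $n\ge4A^2$.

**Step 1: the noise is below half the bonus.** Let $G_n$ be the event that
$$|\phi_a(t)-\mu_a|\le\tfrac12b_a(t)\qquad\text{for all }a\text{ and all times }t\in[\sqrt n,n].$$
This condition fails at $(a,t)$ exactly when $X_{a,t}:=\sqrt{T_a(t)}\,|\phi_a(t)-\mu_a|$ exceeds $Ct^{1/4}/2$. We have
$$X_{a,t}\le\sqrt{T_a(t)}\,\big|\phi_a(t)-\widehat Q_{a,T_a(t)}\big|+\max_{m\le t}\frac{M_a(m)}{\sqrt m}.$$
Since $w\ge T_a(t)$, Lemma 1 applied conditionally on the past bounds the $q$-th moment of the first term by $(c_qB)^q$. The $q$-th power of the second term is at most $\sum_{m\le t}(M_a(m)/\sqrt m)^q$, which has mean $O(t)$ by Assumption 1. Thus $\mathbb EX_{a,t}^q=O(t)$. For any $q>8$, Markov's inequality and a union bound give
$$\mathbb P(G_n^c)\le\sum_{t\ge\sqrt n}O\big(t^{1-q/4}\big)=O\big(n^{1-q/8}\big).$$
As $q$ is arbitrary, $\mathbb P(G_n^c)$ decays faster than every power of $n$. Hence $\mathbf 1_{G_n^c}=O_*(n^{-1/2})$.

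**Step 2: the visit counts on $G_n$.** If $a$ is chosen at a time $t\in[\sqrt n,n]$, then $\mu_a+\frac32b_a(t)\ge\mu_{a'}+\frac12b_{a'}(t)$ for every action $a'$. Equivalently,
$$2\Delta_a+b_{a'}(t)\le2\Delta_{a'}+3b_a(t). \tag{4}$$
Let $t_a$ be the last time before $n$ at which $a$ is chosen, so that $t_a\ge T_a(t_a)=T_a(n)-1$. We use (4) twice.

*First, let $a$ be suboptimal and $a'$ optimal.* If $t_a<\sqrt n$, then $T_a(n)\le1+\sqrt n$. Otherwise (4) gives $2\Delta_a\le3b_a(t_a)$, so
$$T_a(n)\le1+\Big(\frac{3C}{2\Delta_a}\Big)^2\sqrt n .$$

*Second, let $a$ be a most frequently chosen action and $a'$ any action.* Then $t_a\ge T_a(t_a)\ge n/A-1\ge n/(2A)\ge\sqrt n$. Dividing (4) by $Ct_a^{1/4}$ gives
$$T_{a'}(n)^{-1/2}\le T_{a'}(t_a)^{-1/2}\le\frac{2\Delta_{a'}}C\Big(\frac{2A}n\Big)^{1/4}+3\Big(\frac{2A}n\Big)^{1/2}.$$

Set $n_a=n$ if $\Delta_a=0$, and $n_a=\sqrt n$ otherwise. These bounds and $T_a(n)\le n$ give a constant $\Lambda\ge1$, depending only on $A$, $C$ and the gaps, such that on $G_n$
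$$n_a/\Lambda\le T_a(n)\le\Lambda n_a\qquad\text{for all }a. \tag{5}$$

**Step 3: the backup.** Put $\xi_a=\Lambda M_a(\Lambda n_a)/n_a$, which is $O_*(n_a^{-1/2})$ by Assumption 1. On $G_n$, (5) gives $|\widehat Q_{a,T_a(n)}-\mu_a|\le\xi_a$. It also shows that each suboptimal action has weight $T_a(n)/n\le\Lambda/\sqrt n$. So (2) yields, on $G_n$,
$$-\sum_{a:\Delta_a=0}\xi_a-\frac{AB\Lambda}{\sqrt n}\ \le\ \widehat V_n-\mu_\star\ \le\ \max_a\,(\xi_a-\Delta_a).$$
Since $x-\Delta\le x^2/\Delta$ for $\Delta>0$, we have on the whole probability space
$$|\widehat V_n-\mu_\star|\le\sum_{a:\Delta_a=0}\xi_a+\sum_{a:\Delta_a>0}\frac{\xi_a^2}{\Delta_a}+\frac{AB\Lambda}{\sqrt n}+B\,\mathbf 1_{G_n^c}.$$
For suboptimal $a$, $\|\xi_a^2\|_q=\|\xi_a\|_{2q}^2=O(1/n_a)=O(n^{-1/2})$. Every term on the right is therefore $O_*(n^{-1/2})$. ∎

## B PROOF OF THEOREM 2

We induct from depth $H$ up to the root. At depth $H$ the estimate is an average of bounded i.i.d. variables with mean $\widetilde V(s)$, so the claim follows from (3).

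Let $s$ be an internal node whose children satisfy the claim. Fix an action $a$ and put $\mu_a=\widetilde Q(s,a)$. The $i$-th return on this edge is $Y_i=r_i+\gamma\widehat V_{j_i}(s_i')$, where $j_i=\#\{l\le i:s_l'=s_i'\}$. Thus
$$Y_i-\mu_a=D_i+\gamma\big(\widehat V_{j_i}(s_i')-\widetilde V(s_i')\big),\qquad D_i:=r_i+\gamma\widetilde V(s_i')-\mu_a .$$
The $D_i$ are i.i.d., centered and bounded by $B$ in absolute value. The pairs $(s_i',j_i)$ are distinct, and $j_i\le i$. Summing over $i$ and using (1),
$$M_a(n)\le w_0B+\max_{m\le n}\Big|\sum_{i\le m}D_i\Big|+\sum_{s'}\sum_{j\le n}\big|\widehat V_j(s')-\widetilde V(s')\big|, \tag{6}$$
where $s'$ ranges over the finitely many children of the edge.

The middle term is $O_*(\sqrt n)$ by (3). So is the last term, by the induction hypothesis, the triangle inequality in $L^q$, and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. Assumption 1 therefore holds at $s$. Since $\mu_\star=\widetilde V(s)$, Theorem 1 completes the induction. ∎

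## C PROOF OF PROPOSITION 1

**(a)** Take one action, $H=1$ and $V_0=0$. Let the reward be $1$ or $x=1/(3(N-1))$, each with probability $1/2$. After the first reward equal to $1$, the grid is $\{i/(N-1)\}_{i=0}^{N-1}$ forever, and each later $x$ is rounded to $0$. Hence $\widehat V_n(s_0)\to1/2$ almost surely, whereas $\widetilde V(s_0)=(1+x)/2$. By bounded convergence, the expected error tends to $x/2>0$.

**(b)** Rounding moves a return by at most $\delta=B/(2(N-1))$, so the second bound in (1) becomes $w_0B+\delta m$. Define $e_H=0$ and $e_h=4(e_{h+1}+\delta)$, so that $e_0\le4^HB/(N-1)$. We show by induction that, at depth $h$,
$$\big(|\widehat V_n(s)-\widetilde V(s)|-e_h\big)_+=O_*(n^{-1/2}).$$
The case $h=H$ is unchanged. For $h<H$, put $\mu_a=\widetilde Q(s,a)$ and $\beta=e_{h+1}+\delta>0$, and redefine
$$M_a(n)=\max_{m\le n}\,m\big(|\widehat Q_{a,m}-\mu_a|-\beta\big)_+ .$$
Then (6) holds with each child error replaced by its excess over $e_{h+1}$. Hence $M_a(n)=O_*(\sqrt n)$.

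Apply Step 1 of Appendix A with $(|\phi_a(t)-\mu_a|-\beta)_+$ in place of $|\phi_a(t)-\mu_a|$. On the resulting event $G_n$, (4) holds with $4\beta$ added to its right side. The two uses of (4) in Step 2 then give a constant $\Lambda$ such that $T_a(n)\le\Lambda\sqrt n$ whenever $\Delta_a>2\beta$, and $T_a(n)\ge\sqrt n/\Lambda$ for all $a$.

By Markov's inequality, $\mathbb P(M_a(m)>\beta m)=O(m^{-q/2})$ for every $q$. Take a union bound over $a$ and $m\ge\sqrt n/\Lambda$. Outside an event whose probability decays faster than every power of $n$, $G_n$ holds and $|\widehat Q_{a,T_a(n)}-\mu_a|\le2\beta$ for all $a$. There (2) gives
$$-4\beta-\frac{AB\Lambda}{\sqrt n}\le\widehat V_n(s)-\widetilde V(s)\le2\beta .$$
On the exceptional event the error is at most $B$. Since $e_h=4\beta$, the induction is complete. ∎
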